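# Paying the Agent to Walk Away: Contractual Reinforcement Learning with Doubly Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In contractual reinforcement learning, a principal learns how to pay an agent who controls a Markov decision process that he knows and she does not. The known regret bounds are polynomial in the number of episodes $T$. We show that this changes once contracts can be randomized and the agent's refusal of the job is verifiable. For every model class of covering dimension $d$, we obtain regret $O(d^2\log\log T)$, up to a term independent of $T$, against the optimal history-dependent contract. Actions are hidden, costs and transitions are unknown, and the agent may manipulate the learner across episodes, provided he discounts the future. No inducibility, mixing or eluder-type condition is needed. We prove a matching $\Omega(d^2\log\log T)$ lower bound, and show that regret can be $T^{1-O(1/d)}$ if either randomization or refusal is removed. For tabular problems we attain $\log\log T$ regret in polynomial time.

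## 1 Introduction

> *"We must look at the price system as such a mechanism for communicating information if we want to understand its real function."*
>
> F. A. Hayek, *The Use of Knowledge in Society*, 1945.

A platform that hires a creator or a freelancer usually knows less about the work than the person it hires. Wu et al. [20] model this situation as *contractual reinforcement learning* (RL). An expert agent acts in a Markov decision process, and a learning principal steers him with payments that depend on the realized states. Their algorithm obtains $\tilde O(\sqrt T)$ regret when costs are known, actions are observed after payment, and several regularity conditions hold.

That algorithm estimates transition probabilities by sampling, although the agent already knows them. Wu et al. observe that binary search on his responses can reveal differences between transition laws much faster. How much of the principal's learning can be replaced by the agent's knowledge, and at what price?

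We show that all of it can be replaced, using the agent's decision whether to take the job. Wu et al. set participation aside by treating refusal as an idle action. We suppose that this one action is verifiable, so that the principal can pay the agent for walking away. His choice between an exit payment and a lottery over contracts is then an exact comparison between two expectations.

**Contributions.** We determine the minimax regret of the resulting problem.

- For every model class of covering dimension $d$, the regret is $O(d^2\log\log T)$ plus a term independent of $T$ (Theorem 2). The algorithm reads one bit per episode and discards the trajectories.
- Both $d^2$ and $\log\log T$ are necessary (Theorem 3). The same construction shows that neither lotteries nor the exit can be dropped.
- For $S$ states, $A$ actions and horizon $H$, a polynomial-time algorithm has leading regret term $O(S^3AH\log\log T)$ (Theorem 4). This answers, for problems with an exit, the question in [20] of whether statistical and computational efficiency can be achieved together.

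*Table 1. Leading regret terms. The first three rows concern protocols with no verifiable exit.*

| Setting | Actions | Costs | Regret |
|---|---|---|---|
| Tabular, regularity conditions [20] | observed | known | $\tilde O(T^{1/2})$ |
| $H=1$, regularity conditions [20] | observed | unknown | $\tilde O(T^{2/3})$ |
| $H=1$, $m$ outcomes, arbitrary actions [1] | hidden | unknown | $\tilde\Theta(T^{m/(m+1)})$ |
| Dimension $d$, no exit or no randomization (Theorem 3) | either | unknown | at least $T^{1-O(1/d)}$ |
| Dimension $d$ (Theorems 2 and 3) | either | unknown | $\Theta(d^2\log\log T)$ |
| Tabular, polynomial time (Theorem 4) | hidden | unknown | $O(S^3AH\log\log T)$ |

**Related Work.** For known models, Bollini et al. [6] show that history-dependent contracts can beat Markov ones and give an approximation scheme. Gan et al. [10] obtain $\tilde O(T^{2/3})$ regret in a related dynamic principal-agent model. Learning one-shot contracts from outcomes also has polynomial rates [1, 4, 21]. Dütting et al. [8] obtain $\log\log T$ regret for linear contracts when the principal observes her exact expected utility. Han et al. [12] elicit an agent's type through menus, possibly infinite ones, assuming a finite type set or known inducing strategies.

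The $\log\log T$ rate originates with posted pricing [15]. Liu et al. [17] obtain $O(d\log\log T+d\log d)$ for linear contextual pricing. They also show that with adversarial contexts, covering dimension alone gives no $\mathrm{poly}(d)\log\log T$ bound. In our problem it does, and the optimal dependence is quadratic.

We borrow asymmetric search from [15], the valuation of lotteries against cash from [5], and delays against a discounting agent from [2, 7, 11]. Other borrowed ideas are credited where they are used.

## 2 Problem Formulation

### 2.1 The Principal-Agent Markov Decision Process with an Exit

A model $M$ has a countable state space, action sets, an initial distribution, transition kernels $P_h$, and costs $c_h\ge0$ with $\sum_{h\le H}\sup c_h\le1$. The agent also has an outside option $u_0\in[0,1]$, which we count as a cost of entering. Action sets are arbitrary, provided best responses exist.

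The principal's total reward $R\in[0,1]$ is a known function of the state trajectory. Random rewards can be made part of the state, so that their law is unknown.

A *contract* $x$ maps the state trajectory and independent public coins $\omega_1,\dots,\omega_{H+1}$ to a bounded nonnegative payment. The coin $\omega_h$ is revealed with the state $s_h$. For an agent policy $\pi$ with total cost $C$, put
$$U(x,\pi)=\mathbb E^\pi[x-C]-u_0,\qquad V(x,\pi)=\mathbb E^\pi[R-x],\qquad U(x)=\max_\pi U(x,\pi).$$
A *lottery* $\mu$ is a finitely supported distribution over contracts, and $U(\mu)=\mathbb E_{x\sim\mu}U(x)$. Write $z^\pm=\max\{\pm z,0\}$. Each episode runs as follows.

> 1. The principal commits to an *offer* $(\mu,z)$, where $z\in\mathbb R$.
> 2. If the agent exits, he is paid $z^-$ and the episode ends.
> 3. If he enters, he is paid $z^+$, a contract $x\sim\mu$ is drawn publicly, and he takes $H$ hidden actions.
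> 4. The principal sees the states, collects $R$, and pays $x$.

The agent's gain from entering is $U(\mu)+z$. All payments go to the agent, so limited liability holds. This is a principal-agent MDP with randomized history-dependent contracts [6], whose first step offers a verifiable idle action.

### 2.2 The Optimal Contract

For $\alpha\in(0,1)$, let $x_\alpha=(1-\alpha)x+\alpha R$. Fix a class $\mathcal X$ of contracts with payments in $[0,B]$, where $B\ge1$, that contains $0$ and is closed under $x\mapsto x_\alpha$. The main example is the class $\mathcal X_B$ of all such contracts. When rewards are additive, it contains the bounded Markov contract policies of [20].

To secure entry under $x$, the principal must add $U(x)^-$. Her benchmark is therefore
$$V^*=\max\Big\{0,\ \sup_{x,\pi}G(x,\pi)\Big\},\qquad G(x,\pi)=V(x,\pi)-U(x)^-,$$
where $x\in\mathcal X$ and $\pi$ is a best response to $x$.

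Although the principal's profit is discontinuous in the contract, she can optimize it from a uniform approximation of $U$. For $F:\mathcal X\to\mathbb R$, define the score
$$\Phi_F(x)=\frac{F(x_\alpha)-F(x)}{\alpha}-F(x_\alpha)^-.$$
The next lemma is a form of the reward-sharing argument of [9].

**Lemma 1.**

(a) Every best response $\pi$ to $x_\alpha$ satisfies $G(x_\alpha,\pi)\ge\Phi_U(x)-\alpha$.

(b) $V^*\le\max\{0,\sup_x\Phi_U(x)\}$.

(c) If $\|F-U\|_\infty\le\alpha^2$, then $\|\Phi_F-\Phi_U\|_\infty\le3\alpha$.

### 2.3 The Learning Problem

The regret $\mathrm{Reg}(T)$ is $TV^*$ minus the principal's expected profit over $T\ge4$ episodes, with all entry and exit payments counted.

The agent knows the model and the principal's algorithm. In each episode he maximizes his expected utility from that episode onward, discounting later episodes by $\gamma\in[0,1)$. The principal knows a bound $\Gamma\ge1/(1-\gamma)$. The agent of [20] corresponds to $\gamma=0$. Logarithms are to base 2.

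**Definition 1 (Dimension).** The distance between two models with the same state space, horizon and reward function is $\sup_{x\in\mathcal X}|U_M(x)-U_{M'}(x)|$. A class $\mathcal M$ has *dimension $d\in\mathbb N$ with scale $L\ge2B$* if, for every $\delta\in(0,1]$, it contains a $\delta$-cover of size at most $(L/\delta)^d$.

For example, suppose that the initial and transition laws (in total variation), the costs and $u_0$ are $\lambda$-Lipschitz in a parameter from $([0,1]^d,\|\cdot\|_\infty)$, where $\lambda\ge1$. Coupling trajectories shows that the class has dimension $d$ with $L=O(\lambda BH)$. This covers tabular models, linear mixtures, and Lipschitz neural parametrizations.

## 3 Warm-up: Questioning the Agent at Low Regret

### 3.1 Crossing Queries

Binary search on $z$ measures $U(\mu)$, but every step may cost constant regret. To ask questions more cheaply, the principal starts from an arrangement that is already nearly optimal.

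**Definition 2 ($\varepsilon$-Default).** For $\varepsilon\in(0,1]$, an *$\varepsilon$-default* consists of a contract $y\in\mathcal X$, a number $\hat u$ with $|\hat u-U(y)|\le\varepsilon$, and one of two modes.

- In mode *hire*, $G(y,\pi)\ge V^*-\varepsilon$ for every best response $\pi$.
- In mode *idle*, $y=0$ and $V^*\le\varepsilon$.

Since $U(0)\in[-2,0]$, the triple $(0,-1,\text{idle})$ is always a $1$-default. Better defaults come from Lemma 1.

**Corollary 1.** Suppose that $\|F-U\|_\infty\le\alpha^2$, that $\alpha\le1/11$, and that
$$\max\{\Phi_F(\hat x),0\}\ge\sup\Phi_F-4\alpha.$$
If $\Phi_F(\hat x)>0$, then $(\hat x_\alpha,F(\hat x_\alpha),\text{hire})$ is an $11\alpha$-default. Otherwise $(0,F(0),\text{idle})$ is one.

All our questions have the following form.

**Definition 3 (Crossing Query).** A *test* is a pair $(\nu,t)$ of a lottery and a number. Its value is $U(\nu)+t$. A *$b$-bit crossing query* is a list of tests $q_0,\dots,q_n$ such that $n\ge1$, the numbers $n$, $|t|$ and all payments are at most $2^b$, and
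$$\mathrm{val}(q_0)\ge-2^{-b},\qquad \mathrm{val}(q_n)\le2^{-b}.$$
A valid answer is any $j<n$ with $\mathrm{val}(q_j)\ge-2^{-b}$ and $\mathrm{val}(q_{j+1})\le2^{-b}$.

If $\nu$ pays at most $K$, then $U(\nu)\in[-2,K]$. One query on the tests $(\nu,2-j\kappa/2)$, with $O(\log((K+2)/\kappa))$ bits, therefore *measures* $U(\nu)$ to within $\kappa\le1$.

**Lemma 2.** Given an $\varepsilon$-default, the principal can answer a $b$-bit crossing query at regret
$$O\left(\Big(1+\frac b{\log(2/\varepsilon)}\Big)\Big(1+\sqrt\varepsilon\,\Gamma\big(b+\log(2B\Gamma/\varepsilon)\big)\Big)\right).$$

The principal first makes the agent almost indifferent between the default contract and leaving. She then mixes in a test with small probability. The test determines his decision while barely affecting her profit.

### 3.2 A Generic Approach

Following [20], we separate the search problem from the regret analysis.

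**Definition 4 (Learning Procedure).** Let $q,\beta\ge1$ and $\Lambda\ge\log(2B)$. A *$(q,\beta,\Lambda)$-learning procedure* takes $\varepsilon\in(0,1]$ and outputs an $\varepsilon$-default. Whatever valid answers it receives, it asks at most $q$ crossing queries in expectation, each with at most $\beta(\log(1/\varepsilon)+\Lambda)$ bits.

**Theorem 1.** A $(q,\beta,\Lambda)$-learning procedure yields an algorithm that does not need to know $T$ and satisfies
$$\mathrm{Reg}(T)=O\big(q\beta\log\log T+q\beta^2\Gamma(\Lambda+\log\Gamma)^2\big).$$

The algorithm repeatedly uses an $\varepsilon$-default to find an $\varepsilon^2/2$-default. The proofs are in Appendix B.

## 4 The Complexity of Contractual Reinforcement Learning with an Exit

**Theorem 2.** For every known class $\mathcal M$ of dimension $d$ and scale $L$, there is an algorithm that offers only lotteries over $\mathcal X$ and satisfies, on every $M\in\mathcal M$,
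$$\mathrm{Reg}(T)=O\big(d^2\log\log T+d^3\Gamma\log^2(L\Gamma)\big).$$

**Theorem 3.** There are absolute constants $c,c'>0$ such that the following holds. For every $d\ge3600$ there is a class of dimension $d$ and scale $2$, with $H=1$ and $\mathcal X=\mathcal X_1$, for which:

(a) Every algorithm has, for every $T$, worst-case regret at least $c\,d^2(\log\log T-\log\log d-c')$.

(b) If the agent cannot exit, or if every offer uses a single deterministic contract, then every algorithm has worst-case regret at least $T^{1-c'/d}/4$ for infinitely many $T$.

Both parts hold with $\gamma=0$, even if actions are observed after payment and the learner's payments are uncapped.

A model with one state, one free action, $R=1$ and unknown $u_0$ is a posted-pricing problem, so $\Omega(\log\log T)$ holds already for $d=1$ [15]. Thus, for every $d$, the optimal regret on the hardest classes is $\Theta(d^2\log\log T)$ as $T\to\infty$.

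**Theorem 4.** Suppose there are $S$ states and at most $A$ actions per state. Let $R=\sum_h\iota_h(s_h,s_{h+1})$ with known rational $\iota_h$, and let $\mathcal X=\mathcal X_B$ with $B$ an integer. There is a randomized algorithm with
$$\mathrm{Reg}(T)=O\big(S^3AH\log\log T+S^4AH\,\Gamma\log^2(2SHB\Gamma)\big).$$
Its expected running time is polynomial in $S,A,H,B,T$ and the input length.

In Theorem 4, lotteries are specified by efficient samplers. They may award prizes larger than $B$ with small probability, but these prizes contribute at most $1$ to an episode's expected payment.

**Identifying a Model from Few Lotteries.** A class of dimension $d$ can hide an improvement of size $\delta$ among $\delta^{-\Omega(d)}$ contracts, so testing contracts one at a time is too slow. A lottery tests them all at once. We show that $5d+1$ fixed lotteries, each measured to $O(d\log(L/\delta))$ bits, determine $U$ everywhere to within $\delta$ (Appendix C.1).

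**Why the Dimension Is Squared.** The hidden improvement changes the value of a spread-out lottery by only $\delta^{\Omega(d)}$. At that resolution, the class has room for $\Omega(d^2\log(1/\delta))$ bits of irrelevant detail. We arrange for this detail to mask the improvement. During the first $\mathrm{poly}(1/\delta)$ episodes, the timing of an exit conveys only $O(\log(1/\delta))$ bits, so $\Omega(d^2)$ exits are needed at each scale (Appendix C.2).

**Finding Hidden Actions Efficiently.** In the tabular case, we use lotteries over contracts that would all have equal value if the principal's list of actions were complete. Any excess value reveals a missing action, and one crossing query locates a contract that induces it (Appendix C.3).

## 5 Conclusion

With a verifiable exit and randomized contracts, the principal can obtain from the agent everything she needs to know, at a regret governed by covering dimension alone.

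Our upper bounds require a single agent type who compares expectations exactly, including under lotteries with very small weights. They do not cover noisy or computationally limited agents, and they do not improve the rates for protocols without an exit. The optimal dependence on $S$, $A$ and $H$ in the tabular case remains open.

## A Omitted Content in Section 2

**Proof of Lemma 1.** Every policy satisfies
$$U(x_\alpha,\pi)=U(x,\pi)+\alpha V(x,\pi),\qquad V(x_\alpha,\pi)=(1-\alpha)V(x,\pi)\ge V(x,\pi)-\alpha.$$
If $\pi$ is a best response to $x_\alpha$, then $U(x)\ge U(x_\alpha)-\alpha V(x,\pi)$. Together with the second relation, this gives (a).

For (b), let $\pi$ be a best response to $x$ with $G(x,\pi)\ge0$. Then $V(x,\pi)\ge0$, so $U(x_\alpha)\ge U(x)+\alpha V(x,\pi)\ge U(x)$. Hence $\Phi_U(x)\ge G(x,\pi)$.

In (c), the difference is at most $2\alpha+\alpha^2$. ∎

## B Proofs in Section 3

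**Proof of Corollary 1.** Parts (b) and (c) of Lemma 1 give $V^*\le\max\{\Phi_F(\hat x),0\}+7\alpha$. Parts (a) and (c) give $G(\hat x_\alpha,\pi)\ge\Phi_F(\hat x)-4\alpha$ for every best response $\pi$. ∎

**Proof of Lemma 2.** Put $p=\varepsilon2^{-b}$ and $\tau=p2^{-b}/4$.

First note that $|U(y)|\le2$. The lower bound holds for every contract. In mode idle, $U(y)\le0$. In mode hire, $U(y)+V(y,\pi)\le1$ and $V(y,\pi)\ge-1$. Consequently $|\hat u|\le3$.

*Step 1: cheap responses.* Every offer below has lottery $y$ or $(1-p)y+p\nu$, where $\nu$ comes from a test, and satisfies
$$|z|\le6,\qquad |z+U(y)|\le9\varepsilon. \tag{1}$$
The algorithm ignores trajectories, so an agent who enters best responds to the contract drawn.

In mode hire, entry earns the principal at least
$$(1-p)V(y,\pi)-p2^b-z^+\ge G(y,\pi)-11\varepsilon\ge V^*-12\varepsilon.$$
In mode idle, exit has regret $V^*+z^-\le10\varepsilon$. Call these responses *cheap*. In either mode, the other response has regret at most $8$.

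The *filler* offer is $(y,-\hat u+2\varepsilon)$ in mode hire and $(y,-\hat u-2\varepsilon)$ in mode idle. Responses to fillers are ignored, so the agent strictly prefers the cheap one. All other offers are called *probes*.

*Step 2: honesty.* Follow every probe, whatever its response, by $D=\lceil\Gamma\ln(8B\Gamma/\tau)\rceil$ fillers.

We must also bound what the agent could gain by corrupting the search. If the procedure issuing the queries gets stuck, exceeds a query's bounds on payments or offsets, or outputs $y\notin\mathcal X$ or $|\hat u|>3$, the principal offers $(0,0)$ forever. This never happens after valid answers. With this rule, on every history each offer has $|z|\le6$ and expected payment at most $B+1+6\le8B$.

The agent can always exit, so his optimal continuation value lies in $[0,8B\Gamma]$. His response to a probe does not affect the next $D$ offers. It therefore changes his discounted future utility by at most $8B\Gamma\gamma^D\le\tau$. Hence, at a probe,
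$$\text{entry}\ \Rightarrow\ U(\mu)+z\ge-\tau,\qquad \text{exit}\ \Rightarrow\ U(\mu)+z\le\tau. \tag{2}$$

*Step 3: searching a list.* Given probes indexed by $0,\dots,n$, maintain an interval of indices. Its left endpoint is $0$ or an index where the agent entered. Its right endpoint is $n$ or an index where he exited.

Split the interval into at most $k=\lceil2/\sqrt\varepsilon\rceil$ parts, as evenly as possible. In mode hire, try the interior division points from the left until the first exit. In mode idle, try them from the right until the first entry. Either scan identifies a part with the same endpoint property.

A scan has at most one response that is not cheap. Including fillers, it costs $O(1+k\varepsilon D)=O(1+\sqrt\varepsilon D)$. After $\lceil\log n/\log k\rceil$ scans, the endpoints are adjacent.

*Step 4: answering the query.* First search the probes $(y,z_j)$, where
$$z_j=-\hat u+2\varepsilon-j\tau,\qquad 0\le j\le4\varepsilon/\tau=2^{2b+4}.$$
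The gain from entering is positive at the first index and negative at the last. By (2), the final left endpoint gives a number $z^*$ with $|U(y)+z^*|\le2\tau$ and $|z^*|\le5$.

Next, represent each test $(\nu,t)$ by the probe
$$\big((1-p)y+p\nu,\ (1-p)z^*+pt\big).$$
This probe satisfies (1), and its gain from entering is within $2\tau$ of $p\cdot\mathrm{val}(\nu,t)$. By (2), entry certifies that the value is at least $-3\tau/p\ge-2^{-b}$, and exit certifies that it is at most $2^{-b}$. A second search thus answers the query.

The two searches use $O(1+b/\log(2/\varepsilon))$ scans, and $D=O(\Gamma(b+\log(2B\Gamma/\varepsilon)))$. ∎

**Proof of Theorem 1.** Let $\varepsilon_k=2^{1-2^k}$, and begin with the $1$-default $(0,-1,\text{idle})$. Phase $k\ge0$ starts with an $\varepsilon_k$-default and first posts $1/\varepsilon_k$ fillers, at regret $O(1)$. It then runs the learning procedure with input $\varepsilon_{k+1}$, answering its queries by Lemma 2.

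Because of the initial fillers, only $O(\log\log T)$ phases begin by episode $T$. We have $\log(2/\varepsilon_k)=2^k$, and the queries in phase $k$ have at most $\beta(2^{k+1}+\Lambda)$ bits. The expected regret of this phase, complete or not, is therefore at most
$$O\Big(q\beta(1+\Lambda2^{-k})\big(1+\sqrt{\varepsilon_k}\,\Gamma(\beta2^k+\beta\Lambda+\log\Gamma)\big)\Big).$$
Sum over the phases, using $\sum_k2^k\sqrt{\varepsilon_k}<\infty$. ∎

## C Proofs in Section 4

### C.1 The Upper Bound

The following lemma adapts the random embedding argument of [13, 14] to lotteries.

**Lemma 3.** For every $\delta\in(0,1]$ there are lotteries $\nu_0,\dots,\nu_{5d}$ over $\mathcal X$ and a number $\rho$, with $\log(1/\rho)=O(d\log(L/\delta))$, that have the following property. If $M,M'\in\mathcal M$ satisfy $|U_M(\nu_i)-U_{M'}(\nu_i)|\le\rho$ for all $i$, then their distance is at most $\delta$.

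**Proof.** Take a $\delta/8$-cover. For each pair of its members at distance greater than $\delta/2$, choose a contract on which their values differ by more than $\delta/2$. This gives a set $Y$ of at most $n=(8L/\delta)^{2d}$ contracts. Any two models at distance greater than $3\delta/4$ differ by more than $\delta/4$ somewhere on $Y$.

Put $\rho=(\delta/(48n))^2/L$, and let $\nu_0$ be the zero contract. Draw the other lotteries independently as follows. Give each $x\in Y$ weight $\xi_x/n$, with the $\xi_x$ independent and uniform on $[0,1]$, and give the remaining weight to $0$.

Fix two models at distance greater than $3\delta/4$, and let $f$ be the difference of their value functions. If $|f(0)|\le3\rho$, then $|f(x)-f(0)|\ge\delta/8$ for some $x\in Y$. For $i\ge1$,
$$f(\nu_i)=f(0)+\frac1n\sum_{x'\in Y}\xi_{x'}\big(f(x')-f(0)\big).$$
Conditioning on all weights except $\xi_x$ gives
$$\Pr\big[|f(\nu_i)|\le3\rho\big]\le48n\rho/\delta=\sqrt{\rho/L}.$$
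So the probability that $|f(\nu_i)|\le3\rho$ for all $i\ge0$ is at most $(\rho/L)^{5d/2}$.

A $\rho$-cover has at most $(L/\rho)^{2d}$ pairs. By a union bound, some choice of lotteries separates by more than $3\rho$ every such pair at distance greater than $3\delta/4$.

Finally, let $M,M'$ be at distance greater than $\delta$. Their nearest members of the $\rho$-cover are at distance greater than $\delta-2\rho\ge3\delta/4$. Some lottery therefore separates $M$ and $M'$ by more than $\rho$. ∎

**Proof of Theorem 2.** Given $\varepsilon$, put $\alpha=\varepsilon/11$ and apply Lemma 3 with $\delta=\alpha^2$. Measure each $U(\nu_i)$ to within $\rho/2$, and choose a model $\hat M\in\mathcal M$ that matches all measurements to within $\rho/2$. Then $F=U_{\hat M}$ satisfies $\|F-U\|_\infty\le\alpha^2$.

By Corollary 1, a near-maximizer of $\Phi_F$ gives an $\varepsilon$-default. This is a $(5d+1,O(d),\log L)$-learning procedure, and Theorem 1 applies. ∎

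### C.2 The Lower Bound

**The construction.** As in [1, 21], we perturb an instance in which many contracts are optimal.

Let $m=\lfloor d/50\rfloor\ge72$. Let $\mathcal N$ be the set of powers of two $n$ with $2^n\ge768m$. The initial state is $n\in\mathcal N$ with probability $2^{-n}$, and an additional unperturbed state receives the remaining probability. The outcomes are $0,\dots,m$. Outcome $0$ has reward $0$ and the others have reward $1$. Set $u_0=0$, and let the agent enter when indifferent.

At a given initial state, describe a payment vector by $x_0$ and $t=(x_j-x_0)_{j=1}^m$. Define $g(0)=0$ and $g'(s)=1/(4(1-\bar s))$, where $\bar s$ is $s$ clipped to $[0,1/2]$. Put
$$u^\circ(t)=\frac1m\sum_{j=1}^mg(t_j).$$

For state $n$, write $\ell=2^{-n}$ and $N=\ell^{-m}$. Divide $[0,1/2]^m$ into $N$ equal cubes. Their inscribed balls have centers $t^i$ and radius $r=\ell/4$. Define
$$\psi_i(t)=\big(1-\|t-t^i\|_2^2/r^2\big)_+^3.$$
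Differentiation gives $\|\nabla\psi_i\|_2\le8/\ell$ and $\|\nabla^2\psi_i\|_{\rm op}\le96/\ell^2$. Set
$$u_n=u^\circ+\sum_{i=1}^Nf_i\psi_i,\qquad f=\ell^3e_{i^*}+\zeta.$$
The parameters of state $n$ are $i^*\in[N]$ and $\zeta\in Z_n$. The multiset $Z_n$, chosen in Lemma 4, satisfies
$$|Z_n|\le2^{3m^2n},\qquad \|\zeta\|_\infty\le N^{-1/8}\le\ell^9\quad\text{for all }\zeta\in Z_n. \tag{3}$$
The class consists of all choices of these parameters.

Inside the balls, $\nabla^2u^\circ\succeq I/(4m)$, while the Hessian of the perturbation has norm at most $192\ell\le1/(4m)$. So $u_n$ is convex and continuously differentiable, and $u_n(0)=0$. The perturbation changes each partial derivative by at most $16\ell^2\le1/(4m)$. Hence $\nabla u_n$ is nonnegative with sum at most $3/4$.

Let action $a\in\mathbb R^m$ produce outcomes $1,\dots,m$ with probabilities $\nabla u_n(a)$, at cost $a\cdot\nabla u_n(a)-u_n(a)$. This cost is nonnegative by convexity. It is less than $1$, since the unperturbed cost is at most $1/4$ and the perturbation adds less than $1/4$. The unperturbed state uses $u^\circ$ in the same way.

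By convexity, the agent's value at state $n$ is $x_0+u_n(t)\ge0$, and every best response has outcome probabilities $\nabla u_n(t)$. Let him play $a=t$, so that observing his action reveals nothing.

**The dimension.** Given $\delta$, record $i^*$ at the states with $2^{-n}\ge\delta$, and record $\zeta$ at those with $2^{-mn/8}\ge\delta$. Two models with the same record are at distance at most $3\delta\sum_{n\in\mathcal N}2^{-n}\le\delta$. Since $\mathcal N$ is geometric, the logarithm of the number of records is at most
$$\sum_{n\le\log(1/\delta)}mn+\sum_{n\le8\log(1/\delta)/m}3m^2n\le50m\log(1/\delta),$$
where the sums range over $\mathcal N$. The class therefore has dimension $d$.

**The regret.** The principal's profit at state $n$ is $\nabla u_n(t)\cdot(\mathbf 1-t)-x_0$. Without the perturbation this is at most $1/4$, because $x_0\ge\max\{0,-t_j\}$ for all $j$. Equality holds when $x_0=0$ and $t\in[0,1/2]^m$.

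At $t=t^{i^*}-(r/2)e_1$, we have $\nabla\psi_{i^*}=27e_1/(4\ell)$, so the perturbation adds at least $2\ell^2$ to the profit. Outside ball $i^*$ it adds at most $8\sqrt m\,\ell^8\le\ell^2$. The benchmark $V^*\ge1/4$ is obtained by optimizing each state separately.

We may draw the lottery and the first coin before the initial state, and average the payments over the last coin. An episode with entry then specifies a vector $t$ for every state. Say that it *hits* $n$ if the vector for state $n$ lies in ball $i^*$, and *misses* $n$ otherwise. Let $E$ count the exits and $X_n$ the misses of $n$. State $n$ has probability $\ell$, so
$$\mathrm{Reg}(T)\ge\tfrac14\mathbb E[E]+\sum_{n\in\mathcal N}2^{-3n}\,\mathbb E[X_n]. \tag{4}$$

Put $T_n=2^{6n}$ and define
$$I(s)=\sum_{\text{exit episodes }s'\le s}2\log(s'+1).$$

**Lemma 4.** There is a multiset $Z_n$ satisfying (3) with the following property. Fix any algorithm and any parameters for the other states, and draw $(i^*,\zeta)$ uniformly from $[N]\times Z_n$. The probability that some episode $s\le T_n$ with $I(s)\le m^2n$ hits $n$ is at most $1/2$.

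**Proof of Theorem 3.** For (a), draw all parameters independently and uniformly, and fix $n$ with $T_n\le T$. By Lemma 4, with probability at least $1/2$ one of the following occurs:

- $I(T_n)>m^2n$;
- the first $T_n$ episodes contain no hit of $n$ and at most $m^2n/2\le T_n/2$ exits.

In the second case, $2^{-3n}X_n\ge2^{3n-1}\ge m^2$. Therefore
$$\mathbb E\big[I(T_n)/n+2^{-3n}X_n\big]\ge m^2/2. \tag{5}$$

Sum (5) over the $K$ values $n\in\mathcal N$ with $T_n\le T$. Consider an exit at episode $s$, and let $n_1$ be the least $n\in\mathcal N$ with $T_n\ge s$. Its contribution to $\sum_nI(T_n)/n$ is at most $14n_1\cdot2/n_1=28$. By (4), the average regret is at least $Km^2/224$. Finally, $K\ge\log\log T-\log\log d-O(1)$.

For (b), fix $n$ and all parameters except its $i^*$, and take $T=N/2$. Compare the run with a reference run in which $f=\zeta$. Under either restriction, an episode's feedback depends on $u_n$ and $\nabla u_n$ at only one point. The two runs therefore agree until that point lies in ball $i^*$.

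The reference run visits at most $N/2$ balls and is independent of $i^*$. So, for uniform $i^*$, there is no hit with probability at least $1/2$. By (4), the average regret is at least $T\ell^3/2\ge T^{1-3/m}/4$. ∎

**Proof of Lemma 4.**

*Step 1: reduction to a decision tree.* Modify the process so that outcomes at state $n$ are drawn from $\nabla u^\circ$, while entry decisions follow the original rule. Before the first hit, this changes an episode's law by at most $8\sqrt m\,\ell^8\le\ell^7$ in total variation. A hit is determined before the outcome is drawn. The probability in the lemma thus changes by at most $T_n\ell^7<1/10$.

In the modified process, fix the random seeds that generate the algorithm's choices, the lottery draws, the coins and the states. Each offer is now a function of the earlier entry decisions. Each entry decision is an affine threshold test on $f\in\mathbb R^N$, because $U(\mu)$ is affine in $f$.

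We obtain a decision tree whose nodes are the decision histories of length less than $T_n$ with $I\le m^2n$. Its shape does not depend on the algorithm. Label each node with the ball that would be visited on entry, using an arbitrary label if there is none. Say that the tree *succeeds* if its path on $f$ contains the label $i^*$. The event in the lemma implies success.

Summing $2^{-I}$ over all sets of exit times gives at most $\prod_{s\ge1}(1+(s+1)^{-2})<2$. The tree therefore has at most $Q=T_n2^{m^2n+1}$ nodes. It remains to choose $Z_n$ so that every tree of this shape succeeds with probability at most $1/5$.

*Step 2: Gaussian noise hides $i^*$.* This step follows the adaptive sensing argument of [3]. Let $\zeta$ be Gaussian with independent centered coordinates of standard deviation $\sigma=N^{-1/4}$. Reveal to the tree the exact value of each linear form it tests. After orthonormalization, it queries at most $T_n$ adaptively chosen orthonormal vectors $v_s$.

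Let $\mathbb P_i$ be the law of the answers when $f=\ell^3e_i+\zeta$, and let $\mathbb P_0$ be their law when $f=\zeta$. Given the past, the next answer is Gaussian with variance $\sigma^2$ and mean $\ell^3v_s(i)$ or $0$, respectively. The chain rule gives
$$\frac1N\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{\ell^6}{2\sigma^2N}\,\mathbb E_0\sum_s\|v_s\|_2^2\le\frac1{2\sqrt N}.$$
The path has at most $T_n$ labels. By Pinsker's and Jensen's inequalities, the success probability for uniform $i^*$ is at most $T_n/N+N^{-1/4}/2$.

Conditioning on $\|\zeta\|_\infty\le N^{-1/8}$ changes this probability by at most $2N\exp(-N^{1/4}/2)$. Under the conditioned law, every tree therefore succeeds with probability less than $1/10$.

*Step 3: a small sample works for all trees.* Draw $J=(QN)^2$ independent vectors from the conditioned law. For a tree $\mathcal T$, let $F_{\mathcal T}(\zeta)\in[0,1]$ be the fraction of indices $i^*$ on which it succeeds.

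The values of $F_{\mathcal T}$ on the sample are determined by the labels and by how the nodes split the $JN$ points $\ell^3e_i+\zeta$. Halfspaces in $\mathbb R^N$ have VC dimension $N+1$. By Sauer's lemma, there are at most $W=(JN+1)^{(N+2)Q}$ possible value vectors.

We use the standard consequence of symmetrization and Massart's lemma [18, Chapter 26]. If a class of $[0,1]$-valued functions has at most $W$ value vectors on every sample of size $J$, then the expected largest excess of a sample mean over its true mean is at most $2\sqrt{2\ln W/J}$. Here this is less than $1/10$.

Hence some sample $Z_n$ gives every tree success probability at most $1/5$. Its size satisfies $\log J=2(6n+m^2n+1+mn)\le3m^2n$. ∎

### C.3 The Polynomial-Time Algorithm

We construct an $(O(S^2AH),O(S),\log(2SHB))$-learning procedure. By adding a first step with one free action, we may assume that $s_1$ is fixed. Given $\varepsilon$, put
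$$\alpha=\varepsilon/11,\qquad \theta=1/\lceil9SH(B+H)/\alpha^2\rceil.$$

**Normalizing the costs.** Let $Z_h(s)\in[-1,0]$ be the agent's optimal continuation value under zero payments. Define
$$\tilde c_h(s,a)=c_h(s,a)-P_h(s,a)\cdot Z_{h+1}+Z_h(s).$$
These costs lie in $[0,1]$, and every state has an action with $\tilde c=0$. Telescoping gives $U(x)=U(0)+W(x)$, where $W$ is the agent's value with costs $\tilde c$ and no outside option.

The value $W$ is computed by backward induction, averaging over coins and applying the functions
$$u_{h,s}(w)=\max_a\{P_h(s,a)\cdot w-\tilde c_h(s,a)\}.$$
Each of these is convex, monotone and $1$-Lipschitz in $\|\cdot\|_\infty$. It also satisfies $u_{h,s}(0)=0$ and $u_{h,s}(w+t\mathbf 1)=u_{h,s}(w)+t$. We learn these functions one at a time. Fix $(h,s)$ and write $u=u_{h,s}$.

**Evaluating $u$.** For $\|w\|_\infty\le B+2$, let the contract $x[w]$ pay $B+2+1/\theta+w(s_{h+1})$ if $s_h=s$, and nothing otherwise. Backward induction gives
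$$U(x[w])=\varphi(u(w)),\qquad\text{where }\varphi(t)=U(x[t\mathbf 1]).$$
Let $\rho^*$ be the largest probability with which a policy reaches $(h,s)$. Under $x[t\mathbf 1]$, the prize is at least $1/\theta$ and total costs are at most $1$. A best response therefore reaches $(h,s)$ with probability at least $\rho^*-\theta$. Hence all slopes of the convex function $\varphi$ lie in $[\rho^*-\theta,\rho^*]$.

Measure $\varphi(1)-\varphi(0)$ to within $\theta$. If the estimate is at most $3\theta$, then $\rho^*\le5\theta$. In that case call $(h,s)$ *negligible* and skip it. Otherwise all slopes lie in $[\theta,1]$.

In the latter case, two queries evaluate $u(w)$ to any accuracy $\eta\le1$ when $\|w\|_\infty\le B+1$. First obtain an estimate $v$ of $U(x[w])$ to within $\theta\eta/8$. Then query the tests $(x[t_j\mathbf 1],-v)$ with tolerance at most $\theta\eta/8$, where $t_j$ decreases from $B+2$ to $-B-2$ in steps of at most $\eta/2$. The answer satisfies $t_j\ge u(w)-\eta/4$ and $t_{j+1}\le u(w)+\eta/4$, so $|t_j-u(w)|\le\eta$.

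**Extracting one action.** We take finite differences at a random point, as in [16].

**Lemma 5.** Let $w\in[0,B]^S$ and $\kappa\le1/2$. With $O(S)$ evaluations in expectation, each to accuracy $\mathrm{poly}(\kappa/(SB))$, we can find a point $w'\in w+[0,\kappa]^S$, a probability vector $\hat P$ and a number $\hat c$ with the following property. For every action $a$ that is optimal at $w'$, the function $v\mapsto\hat P\cdot v-\hat c$ is within $\kappa$ of $P_h(s,a)\cdot v-\tilde c_h(s,a)$ on $[0,B+1]^S$.

**Proof.** Let $J=\lceil20S(B+1)/\kappa\rceil$ and $\sigma=\kappa/J$. Draw $w'$ uniformly from $w+\sigma\{1,\dots,J\}^S$.

In each coordinate, the backward and forward difference quotients of $u$ with step $\sigma$ lie in $[0,1]$. They enclose the corresponding transition probability of every action optimal at $w'$. Their gaps telescope along that coordinate, so the expected gap is at most $1/J$.

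Evaluate $u$ at $w'$ and its $2S$ neighbors to within $\sigma/(4J)$. This gives intervals enclosing the pairs of quotients, each at most $2/J$ longer than the true gap. With probability at least $1/2$, their total length is at most $4S/J$. Repeat until this happens.

Choose a probability vector $\hat P$ in the product of the intervals, and choose $\hat c$ to match the estimate of $u(w')$. The error is at most $\sigma/(4J)+4S(B+1)/J\le\kappa$. ∎

**Finding the missing actions.** Let $w_1,\dots,w_N$ list the grid of mesh $\theta$ in $[0,B]^S$ lexicographically. Put
$$\lambda=\theta^2/(4N^2),\qquad \kappa=\lambda/8.$$
Apply Lemma 5 at $w=0$. From then on, let $\tilde u$ be the maximum of the affine functions extracted so far, and put $e=u-\tilde u$. The function $e$ is $2$-Lipschitz and is at least $-\kappa$ on $[0,B+1]^S$. Also $-2\kappa\le\tilde u\le B+\kappa$ on $[0,B]^S$, so the contracts below are well defined.

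For $0\le j\le N$, let the lottery $\nu_j$ draw $i\in[N]$ uniformly. It uses $x[w_i-\tilde u(w_i)\mathbf 1]$ if $i>j$, and $x[0]$ otherwise. It can be sampled in polynomial time, and
$$U(\nu_j)=\varphi(0)+\sum_{i>j}\Delta_i,\qquad \Delta_i=\frac{\varphi(e(w_i))-\varphi(0)}N\ge-\frac\kappa N.$$
Measure $\sum_i\Delta_i=U(\nu_0)-U(\nu_N)$ to within $N\lambda/2$. There are two cases.

*The estimate is less than $2N\lambda$.* Then every $\Delta_i$ is at most $3N\lambda+\kappa\le4N\lambda$. The slopes of $\varphi$ are at least $\theta$, so $e(w_i)\le\theta$. Hence $|u-\tilde u|\le3\theta$ on $[0,B]^S$, and we stop.

*The estimate is at least $2N\lambda$.* Then $\sum_i\Delta_i\ge3N\lambda/2$. Obtain by measurement a number $v_0\in[\varphi(0),\varphi(0)+N\lambda/2]$. Query the tests
$$q_j=\big(\nu_j,\,-v_0-(N-j)\lambda\big)$$
with tolerance at most $\lambda/4$. The first has nonnegative value and the last has nonpositive value. The answer satisfies
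$$\Delta_{j+1}-\lambda=\mathrm{val}(q_j)-\mathrm{val}(q_{j+1})\ge-\lambda/2.$$
The slopes of $\varphi$ are at most $1$, so $e(w_{j+1})\ge\lambda/2=4\kappa$. Apply Lemma 5 at $w_{j+1}$. The resulting point has $e(w')\ge2\kappa$, so no action optimal there has been approximated before. Add the new affine function and repeat.

There are at most $A$ extractions for each $(h,s)$. In total, we use $O(S^2AH)$ queries in expectation. Since $\log N=O(S\log(B/\theta))$, each has $O(S\log(2SHB/\varepsilon))$ bits.

**The estimated model.** Let $\hat M$ have the extracted actions at each non-negligible pair, and one free action that stays in place at each negligible pair. Let $\hat W$ be its value function. Measure $U(0)$ to within $\theta$, call the estimate $\hat U_0$, and put $F=\hat U_0+\hat W$.

Let $M'$ be the normalized true model with the same replacement at negligible pairs. A policy in either of these two models can be copied in the other until a negligible pair is reached. That event has probability at most $5\theta SH$, and payoffs lie in $[-H,B]$. The replacement thus changes the value of any $x\in\mathcal X_B$ by at most $5\theta SH(B+H)$.

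Continuation values in $M'$ lie in $[0,B]$, and each $\tilde u$ is $1$-Lipschitz. By backward induction, continuation values in $M'$ and $\hat M$ differ by at most $3\theta H$. Therefore $\|F-U\|_\infty\le\alpha^2$ on $\mathcal X_B$, and continuation values in $\hat M$ lie in $[-1,B+1]$.

**Planning.** We use promised utilities [19], discretized as in [6]. Put $g=1/\lceil3H/\alpha^2\rceil$, and let promises range over $g\mathbb Z\cap[-1,B+1]$. At step $H+1$, the feasible promises are those in $[0,B]$, and $Y_{H+1}(s,w)=-w$.

At $(h,s,w)$, solve the following linear program. Its variables are a distribution $q(a)$ over recommended actions and weights $q(a,s',w')\ge0$ on feasible next promises, with $\sum_{w'}q(a,s',w')=q(a)$ for all $a,s'$. Write
$$m_a(s')=\sum_{w'}w'q(a,s',w'),\qquad k(a,a')=\hat P(a')\cdot m_a-q(a)\hat c(a').$$
The program is
$$\begin{aligned}
Y_h(s,w)=\max\ &\sum_{a,s',w'}q(a,s',w')\,\hat P(s'\mid a)\big(\iota_h(s,s')+Y_{h+1}(s',w')\big)\\
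\text{s.t. }\ &k(a,a)\ge k(a,a')-g\,q(a)\quad\text{for all }a,a',\\
&\Big|\sum_ak(a,a)-w\Big|\le g.
\end{aligned}$$
Call $w$ feasible at $(h,s)$ if this program is feasible.

A feasible initial promise $w$ defines a contract $x^w\in\mathcal X_B$. It draws recommendations and next promises publicly according to the solutions, and pays the final promise. In $\hat M$, the obedient policy $\pi^w$ earns the principal $Y_1(s_1,w)$. By backward induction, it earns the agent at least $w-Hg$, and no policy earns him more than $w+2Hg$.

Conversely, take any $x\in\mathcal X_B$ and a best response $\pi$ in $\hat M$. After changing $\pi$ on histories of probability zero, we may assume that it is optimal after every history. Round all continuation values down to the grid. At each history, define $q$ from the joint law of the chosen action and the rounded continuation value at each $s'$.

Rounding lowers the value of each action by between $0$ and $g$, so both constraints hold. By backward induction, the rounded value $w$ of $\hat W(x)$ is feasible and $Y_1(s_1,w)\ge\hat V(x,\pi)$. Here hats denote values in $\hat M$, and $\hat G(x,\pi)=\hat V(x,\pi)-F(x)^-$.

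For this $w$, the agent's utility from obedience, including $\hat U_0$, is at least $\max\{F(x^w),F(x)\}-\alpha^2$. Playing $\pi^w$ against $(x^w)_\alpha$ gives
$$F\big((x^w)_\alpha\big)\ge\max\{F(x^w),F(x)\}-\alpha^2+\alpha\hat V(x,\pi).$$
Thus $\Phi_F(x^w)\ge\hat G(x,\pi)-2\alpha$ whenever $\hat G(x,\pi)\ge0$.

The proof of Lemma 1(a) uses no bound on costs, so it applies to $\hat M$. It provides a pair $(x,\pi)$ with $\hat G(x,\pi)\ge\sup\Phi_F-2\alpha$. Consequently
$$\max\Big\{0,\ \max_w\Phi_F(x^w)\Big\}\ge\sup\Phi_F-4\alpha.$$
Rewards are additive, so $F(x^w)$, $F((x^w)_\alpha)$ and $F(0)$ can be computed by backward induction over states and promises. Choose the best $w$ and apply Corollary 1 to obtain an $\varepsilon$-default.

**Proof of Theorem 4.** Apply Theorem 1 to this procedure, with $q=O(S^2AH)$, $\beta=O(S)$ and $\Lambda=\log(2SHB)$. This gives the regret bound.

Any phase that issues a query by episode $T$ has $1/\varepsilon_{k+1}\le2T^2$. The promise grids and linear programs therefore have polynomial size. Although a crossing query may be exponentially long, the search only needs individual tests, and each is constructed from its index in polynomial time. ∎
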